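# The Price of Dual Descent in Progressive Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Progressive Hedging algorithm produces convergent decisions, but its dual values need not be monotone. The bundle variant of Atenas and Sagastizábal has monotone dual values, and its decisions are known to converge along subsequences. We show that this weaker conclusion is the price of monotonicity. For every convex body $X\subset\mathbb R^d$ we construct a convex program with two stages, two scenarios and solution set $X$. On this program, with bounded stepsizes and from an open set of starting multipliers, the bundle variant accumulates at every point of $X$. We then allow either an arbitrary rule in place of the descent test, or arbitrary proximal centers subject to a relative error condition. In the same setting, if the dual gap vanishes and the decisions converge, the gap must rebound infinitely often, by a factor asymptotically at least one plus the Minkowski asymmetry of $X$. This factor is $d+1$ for a simplex. It is exact among programs whose dual function attains its minimum and is differentiable at its minimizers. Given a bound on the algorithmic parameters, the example can also satisfy the dual error bound, with an arbitrarily small loss in the conclusions.

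**Keywords:** Progressive hedging, bundle methods, primal convergence, lower bounds, Minkowski asymmetry.

**2020 Mathematics Subject Classification:** 90C15, 90C25, 65K05, 52A20.

## 1. Introduction and motivation

A scenario decomposition method has two outputs: decisions, and multipliers whose dual values bound the optimal cost. One would like the decisions to settle and the bounds to improve steadily. We study whether both can be achieved for the program

$$\min\ F(x):=\sum_{s=1}^S p_sf_s(x_s)\quad\text{s.t.}\quad x\in C:=C_1\times\dots\times C_S,\quad x\in\mathcal N. \tag{1}$$

Here the $p_s>0$ are probabilities, the $f_s$ are finite convex functions, the $C_s$ are convex and compact, and $\mathcal N$ is the subspace of non-anticipative decisions. The program is assumed feasible.

When a dual solution exists, the Progressive Hedging (PH) algorithm of Rockafellar and Wets [13] converges to a primal-dual solution. The Bundle Progressive Hedging (BPH) algorithm of Atenas and Sagastizábal [1] solves the same subproblems, but accepts a new multiplier only if it passes a descent test. A test of this kind also drives the alternating linearization method [9].

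Under a dual error bound, the theory of [2] gives linear convergence of the multipliers accepted by BPH; linear rates for BPH are pursued further in [10]. For the decisions, [1, Theorem 5.2(iii)] asserts only that accumulation points are solutions.

Statements of this type are customary for primal recovery in bundle methods [8] and for augmented Lagrangian methods [6]. An augmented Lagrangian method oscillating between two solutions appears in [5], on a problem whose augmented dual has no solution. For BPH one could hope for more, because its subproblems retain the primal proximal term of PH. Even if BPH failed to converge, one could hope to repair it with a milder test or better proximal centers.

We show that both hopes fail, for bounded stepsizes and an open set of starting multipliers. The decisions of BPH can be dense in the solution set, so the inclusion proved in [1] can be an equality. More generally, for a class of methods containing PH and BPH, we bound from below how much the dual gap must rebound if the decisions are to accumulate only in a given part of the solution set. A matching construction shows that this trade-off is exact when the dual function is differentiable at its minimizers.

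Prescribing the behavior of a convex function on infinitely many nested scales is a known source of counterexamples; see [3, 4]. The ingredient added here is a pair of functions whose maximum must rise along the descent paths of all their mixtures that give too little weight to one of the two. The matching construction uses Rockafellar's interpretation of the method of multipliers as a proximal point method [12].

Section 2 defines the class of methods and states the results. The program is built in Section 3 and analyzed in Section 4, with one planar lemma deferred to Appendix A. Section 5 proves that the lower bound is attained, and Section 6 discusses its scope.

## 2. Hedging runs

### 2.1. Notation and some definitions

On the space of decisions we use the inner product $\langle u,x\rangle=\sum_sp_su_s^\top x_s$ and its norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $[\alpha]_+=\max\{\alpha,0\}$. Let $F^*$ be the optimal value of (1), and put

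$$\mathcal L(x,w)=F(x)+\langle w,x\rangle,\qquad h(w)=-\min_{x\in C}\mathcal L(x,w).$$

The dual problem minimizes $h$ over $\mathcal N^\perp$ and has optimal value $-F^*$. The *dual gap* is the function

$$\Delta:\mathcal N^\perp\to[0,\infty),\qquad\Delta(w)=h(w)+F^*.$$

Its zero set $\mathcal S$ is the set of dual solutions. We say that the *dual error bound* holds if, for some $\ell>0$, we have $\operatorname{dist}(w,\mathcal S)\le\ell\|x\|$ whenever $x\in\partial(h+i_{\mathcal N^\perp})(w)$ has norm below a fixed positive threshold. Here $i_{\mathcal N^\perp}$ is the indicator function. This implies the error bound assumed in [1].

**On the size of a subset of solutions.** Let $X$ be a compact convex set of dimension $d\ge1$, and let $V=\operatorname{span}(X-X)$. For a unit vector $\nu\in V$, the affine function

$$\lambda_\nu(x)=\frac{\langle\nu,x\rangle-\min_X\langle\nu,\cdot\rangle}{\max_X\langle\nu,\cdot\rangle-\min_X\langle\nu,\cdot\rangle}$$

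maps $X$ onto $[0,1]$. For a nonempty compact set $Z\subset X$, define the affine invariant

$$\mathcal R(Z,X)=\sup_\nu\frac1{\max_Z\lambda_\nu}\in[1,+\infty]. \tag{2}$$

By separation, $\mathcal R(Z,X)=1$ exactly when $\operatorname{conv}Z=X$.

The number $\min_{z\in X}\mathcal R(\{z\},X)$ is one plus the Minkowski asymmetry of $X$. It is at least $2$, because $\lambda_\nu+\lambda_{-\nu}=1$. It is at most $d+1$, because $\lambda_\nu\ge1/(d+1)$ at the centroid (the Minkowski–Radon inequality; see [7]). For a simplex it equals $d+1$, since the barycentric coordinates are among the $\lambda_\nu$ and sum to one.

### 2.2. A pattern containing PH and BPH

Given a center $x^k\in\mathcal N$, a multiplier $w^k\in\mathcal N^\perp$ and a stepsize $t_k>0$, a *hedging step* computes

$$\begin{aligned}
x^{k+\frac12}&=\arg\min_{x\in C}\Big\{\mathcal L(x,w^k)+\frac{t_k}2\|x-x^k\|^2\Big\},\\
w^{k+\frac12}&=w^k+t_k(x^{k+\frac12}-x^k),\\
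u^{k+1}&=P_{\mathcal N^\perp}w^{k+\frac12}=w^k+t_kP_{\mathcal N^\perp}x^{k+\frac12}.
\end{aligned} \tag{3}$$

Given the second line, the optimality conditions show that the first is equivalent to

$$x^{k+\frac12}\in\arg\min_{x\in C}\mathcal L(x,w^{k+\frac12}). \tag{4}$$

The step is then declared *serious*, with $w^{k+1}=u^{k+1}$, or *null*, with $w^{k+1}=w^k$. We write $v^k=\Delta(w^k)$.

**Definition 2.1.** (Runs) Let $M\ge1$. An *$M$-run* is a sequence of hedging steps with $t_k\le M$, declared serious or null in any manner, that satisfies at least one of the following conditions.

- **(C1)** $x^0=0$, and $x^{k+1}=P_{\mathcal N}x^{k+\frac12}$ for all $k$.
- **(C2)** $\|P_{\mathcal N}w^{k+\frac12}\|^2\le Mv^k$ at every serious step.

The run is *successful* if it has infinitely many serious steps and $v^k\to0$. Its *limit set* $\Gamma$ is the set of accumulation points of $x^{k+\frac12}$ along the serious steps. Its *rebound* is

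$$\rho=\inf\{R\ge1:\ \text{for some }k_0,\ \ v^j\le Rv^i\ \text{ whenever }j\ge i\ge k_0\}\in[1,+\infty].$$

Condition (C1) keeps the centers of PH and leaves the acceptance rule free. Condition (C2) also leaves the centers free, and restricts only the part of the multiplier that the projection discards. The choices may use complete knowledge of the program. A run with monotone dual values has $\rho=1$.

The PH algorithm started at $x^0=0$ is a run of type (C1), with a constant stepsize and no null steps.

The BPH algorithm takes any $x^0\in\mathcal N$ and sets $x^{k+1}=P_{\mathcal N}x^{k+\frac12}$. For a fixed $m\in(0,1)$, it declares a step serious exactly when

$$h(w^k)-h(u^{k+1})\ge m\delta_k,\qquad\delta_k:=h(w^k)-h(w^{k+\frac12})-\langle x^k,w^{k+\frac12}\rangle. \tag{5}$$

By a *BPH run* we mean this algorithm under the conventions of [1, Section 5]. It stops only if $\delta_k=0$, its stepsizes lie in an interval $[t_{\min},t_{\max}]\subset(0,\infty)$, and they are eventually constant along an infinite tail of null steps, should one occur. We use the following result from [1, Theorems 5.1 and 5.3]:

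$$\text{if a BPH run has finitely many serious steps, its last multiplier lies in }\mathcal S. \tag{6}$$

**Lemma 2.2.** (Nominal decrease) *For every hedging step and every $w^*\in\mathcal S$,*

$$\delta_k=\big[h(w^k)+\mathcal L(x^{k+\frac12},w^k)\big]+t_k\|x^{k+\frac12}-x^k\|^2, \tag{7}$$

$$v^k\le\delta_k+\|w^k-w^*\|\,\|x^{k+\frac12}-x^k\|. \tag{8}$$

*Every BPH run with $t_{\max}/m\le M$ is an $M$-run of type (C2).*

*Proof.* By (4), $h(w^{k+\frac12})=-\mathcal L(x^{k+\frac12},w^{k+\frac12})$. Substituting this in (5) and using $\langle x^k,w^k\rangle=0$ gives (7), in which the bracket is nonnegative. Inequality (8) follows from (7) and

$$F^*\le\mathcal L(x^{k+\frac12},w^*)=\mathcal L(x^{k+\frac12},w^k)+\langle w^*-w^k,x^{k+\frac12}-x^k\rangle.$$

At a serious step of BPH we have $m\delta_k\le v^k$. Hence

$$\|P_{\mathcal N}w^{k+\frac12}\|^2\le t_k^2\|x^{k+\frac12}-x^k\|^2\le t_k\delta_k\le\frac{t_{\max}}m\,v^k.\qquad\square$$

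### 2.3. Statement of the results

Let $X\subset\mathbb R^d$ be a convex body, that is, a compact convex set with nonempty interior. A *program over $X$* is an instance of (1) with the following properties:

- it has two stages, two scenarios and two first-stage variables;
- its solution set is a copy of $X$, which we identify with $X$;
- it has a unique dual solution, at which $\Delta$ is differentiable.

**Theorem 2.3.** (Dual descent against primal convergence) *For every convex body $X$ there is a program over $X$ with the following property. For every $M\ge1$ there is a nonempty open subset $\Omega_M$ of $\mathcal N^\perp$, whose closure contains the dual solution, such that:*

*(i) every successful $M$-run with $w^0\in\Omega_M$ satisfies $\emptyset\ne\Gamma\subset X$ and*
$$\rho\ge\mathcal R(\Gamma,X);$$

*(ii) every BPH run with $t_{\max}/m\le M$ and $w^0\in\Omega_M$ is successful and has $\Gamma=X$. Its sequence $\{x^k\}$ also accumulates at every point of $X$.*

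In item (i), monotone dual values force $\Gamma$ to contain all extreme points of $X$. Convergent decisions force $\rho\ge2$, and $\rho\ge d+1$ if $X$ is a simplex.

The obstruction persists under the hypothesis that gives BPH its linear rate.

**Theorem 2.4.** (Persistence under the error bound) *For every convex body $X$, $M\ge1$ and $\gamma>0$, there are a program over $X$ satisfying the dual error bound and a nonempty open subset $\Omega$ of $\mathcal N^\perp$ such that:*

*(i) every successful $M$-run with $w^0\in\Omega$ satisfies $\emptyset\ne\Gamma\subset X$ and $1/\rho\le1/\mathcal R(\Gamma,X)+\gamma$;*

*(ii) every BPH run with $\max\{1,t_{\max}\}/m\le M$ and $w^0\in\Omega$ is successful, and every point of $X$ is within distance $\gamma$ of $\Gamma$.*

The last result shows that (2) is the right constant.

**Theorem 2.5.** (Attainment) *Suppose that (1) has a dual solution and that its solution set $X$ has positive dimension. Let $\omega$ be the minimal width of $X$ in its affine hull. Let $Z\subset X$ be compact and convex, with $R:=\mathcal R(Z,X)<\infty$.*

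*For every $w^0\in\mathcal N^\perp$ and $t>0$ there is a successful $M$-run of type (C2), with $t_k\equiv t$, no null steps and $M=\max\{1,t,R^2v^0/\omega^2\}$, such that:*

*(i) $\Gamma\subset Z$ and $\rho<\infty$;*

*(ii) $\rho\le\mathcal R(Z,X)$ if $\Delta$ is differentiable at the points of $\mathcal S$;*

*(iii) $\rho=1$ if $\Delta\ge\kappa\operatorname{dist}(\cdot,\mathcal S)^2$ near $\mathcal S$ for some $\kappa>0$ and $t$ is sufficiently large.*

Item (ii) applies to the program of Theorem 2.3, so the bound there is exact. Taking for $Z$ the centroid of $X$ also shows that $d+1$ is the exact worst-case price of primal convergence, among programs with a $d$-dimensional solution set that satisfy the hypothesis of (ii). Item (iii) explains why the program of Theorem 2.4 is chosen after $M$.

## 3. A program with infinitely many scales

### 3.1. Building one scale

Write $y=(r,\sigma)$ for points of $\mathbb R^2$ and $\zeta=(\zeta^r,\zeta^\sigma)$ for subgradients. Given $\varepsilon\in(0,\frac1{10}]$ and $R\in[1+\varepsilon,1/\varepsilon]$, put $\eta=\varepsilon^5$ and

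$$\begin{aligned}
A(y)&=\Big[|r|-\varepsilon+(R-1)\frac\sigma\eta\Big]_++2\Big[\frac\sigma\eta+\frac{|r|-1}\varepsilon\Big]_+,\\
B(y)&=\Big[|r|-\varepsilon-\frac\sigma\eta\Big]_++2\Big[\frac\sigma\eta+\frac{|r|-1}\varepsilon\Big]_+.
\end{aligned} \tag{9}$$

The common second term acts as a wall. A mixture giving $A$ a weight below $1/R$ pushes its descent paths against this wall. As a path slides along the wall, $\max\{A,B\}$ first falls to about $1$ and then climbs to about $R$.

**Lemma 3.1.** (Elementary properties)

*(i) The functions $A$ and $B$ are convex, nonnegative and $\varepsilon^{-7}$-Lipschitz. They vanish on a neighborhood of $\{|y|\le\varepsilon^8\}$.*

*(ii) If $|y|\ge2$, then $B(y)\ge|y|/2$.*

*(iii) If $r>0$, every subgradient $\zeta$ of $A$ or $B$ at $y$ has $\zeta^r\ge0$. If also $|\sigma|\ge r$, then $\operatorname{sign}(\sigma)\zeta^\sigma\ge2\zeta^r$.*

*Proof.* The Lipschitz constants are at most $1+\varepsilon^{-6}+2(\varepsilon^{-5}+\varepsilon^{-1})\le\varepsilon^{-7}$. If $|y|\le\varepsilon^8$, then $|\sigma|/\eta\le\varepsilon^3$ and all the bracketed expressions are negative. This gives (i).

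For (ii), the larger of $|r|$ and $|\sigma|$ is at least $|y|/\sqrt2\ge\sqrt2$. If it is $|r|$, adding the two bracketed expressions in $B$ gives $B\ge|r|-\varepsilon+(|r|-1)/\varepsilon\ge|r|$. If it is $|\sigma|$, one of them alone gives $B\ge|\sigma|/\eta-1/\varepsilon\ge|\sigma|$.

For (iii), the three bracketed expressions are affine on $\{r>0\}$, with gradients

$$\big(1,(R-1)/\eta\big),\qquad(1,-1/\eta),\qquad(1/\varepsilon,1/\eta).$$

A subgradient is a nonnegative combination of the gradients of the expressions that are nonnegative at $y$. In each gradient, the second component is at least $\varepsilon^{-4}$ times the first in absolute value, and each expression has a negative constant term. Thus, when $|\sigma|\ge r$, an expression can be nonnegative only if the second component of its gradient has the sign of $\sigma$. $\square$

The next lemma makes the sliding argument precise. It allows the mixture to change at every step and tolerates small errors. Its proof is in Appendix A.

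**Lemma 3.2.** (Forced rebound) *For every $\varepsilon\in(0,\frac1{10}]$ there is $\tau=\tau(\varepsilon)\in(0,\varepsilon^9]$ such that the following holds for all $R\in[1+\varepsilon,1/\varepsilon]$.*

*Let $y_0,\dots,y_N$ satisfy $2\le r_0\le3$, $|\sigma_0|\le6$ and $r_N\le\frac12$. Suppose that, for $k<N$,*

$$y_{k+1}=y_k-\alpha_k(\zeta_k+e_k),\qquad\zeta_k\in\partial\big(\lambda_kA+(1-\lambda_k)B\big)(\tilde y_k),$$

*where $\alpha_k>0$, $0\le\lambda_k\le(1-\varepsilon)/R$, and*

$$|e_k|\le\tau,\qquad|\tilde y_k-y_k|\le\tau,\qquad|y_{k+1}-y_k|\le\tau.$$

*Then there are $i<j$ with $\max\{A(y_i),B(y_i)\}\le1-\varepsilon/2$ and $A(y_j)\ge(1-4\varepsilon)R$.*

### 3.2. Putting the scales together

Fix a convex body $X\subset\mathbb R^d$ and a nonincreasing sequence $\{\varepsilon_n\}_{n\ge0}\subset(0,\frac1{10}]$ with limit $\varepsilon_\infty\ge0$. Define

$$\tau_n=\min_{l\le n}\tau(\varepsilon_l),\qquad a_0=1,\qquad a_{n+1}=\tau_n\varepsilon_n^8a_n,\qquad c_n=\tfrac12\tau_n^3\varepsilon_n^{15}a_n.$$

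Choose numbers $R_n\in[1+\varepsilon_n,1/\varepsilon_n]$, unit vectors $\nu_n\in\mathbb R^d$ and points $q_n\in X$ so that:

- along odd $n$, the pairs $(\nu_n,R_n)$ accumulate at every $(\nu,R)$ with $|\nu|=1$ and $1+\varepsilon_\infty<R<1/\varepsilon_\infty$, where $1/0=+\infty$;
- along even $n$, the points $q_n$ accumulate at every point of $X$.

Let $A_n,B_n$ be the functions (9) with parameters $(\varepsilon_n,R_n)$. For $z\in\mathbb R^d$ and $y\in\mathbb R^2$, set

$$K_n(z,y)=\begin{cases}\lambda_{\nu_n}(z)A_n(y)+\big(1-\lambda_{\nu_n}(z)\big)B_n(y),&n\text{ odd},\\[2pt]\big(1-|z-q_n|/\operatorname{diam}X\big)B_n(y),&n\text{ even},\end{cases}$$

and

$$K(z,y)=\sum_{n\ge0}c_na_nK_n(z,y/a_n). \tag{10}$$

The odd scales will force rebounds. The even scales will draw the decisions of BPH toward the points $q_n$.

For $z\in X$, the $n$th term of (10) is convex and nonnegative in $y$, vanishes at $y=0$, and is Lipschitz with constant $L_n:=c_n\varepsilon_n^{-7}$. Since $L_{n+1}\le\tau_n\varepsilon_n^8L_n=\tau_n\varepsilon_nc_n$, we have

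$$\sum_{l>n}L_l\le\tau_nc_n,\qquad\sum_{l\ge n}L_l\le2L_n=\tau_n^3\varepsilon_n^8a_n. \tag{11}$$

The coefficients of $A_n$ and $B_n$ in $K_n$ are bounded, uniformly in $n$, on bounded sets of $z$. So (10) converges locally uniformly, and $K$ is continuous. It is concave in $z\in\mathbb R^d$. For $z\in X$ it is convex and $1$-Lipschitz in $y$.

**Lemma 3.3.** (Separation of scales) *Let $z\in X$, $|y|\le10a_n$ and $\zeta\in\partial_yK(z,y)$.*

*(i) The terms of (10) with index below $n$ vanish near $y$. Moreover,*
$$0\le\frac{K(z,y)}{c_na_n}-K_n(z,y/a_n)\le10\tau_n,$$
*and $\zeta/c_n$ is within $\tau_n$ of a subgradient of $K_n(z,\cdot)$ at $y/a_n$.*

*(ii) $|\zeta|\le\tau_n^3|y|$ and $0\le K(z,y)\le\tau_n^3|y|^2$.*

*(iii) The conclusions of Lemma 3.1(iii) hold for $\zeta$.*

*Proof.* For $l<n$ we have $10a_n\le\varepsilon_l^8a_l$. Thus (i) follows from Lemma 3.1(i) and the first inequality in (11).

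For (ii), let $y\neq0$ and take the least $l$ with $\varepsilon_l^8a_l<|y|$. Then $l\ge n$, and the terms with index below $l$ vanish near $y$. By (11), $|\zeta|\le\tau_l^3\varepsilon_l^8a_l\le\tau_n^3|y|$. If $y=0$, then $|\zeta|\le2L_l$ for every $l$, so $\zeta=0$. In both cases convexity gives $K(z,y)\le\zeta^\top y\le\tau_n^3|y|^2$.

The conclusions of Lemma 3.1(iii) say that a subgradient lies in a certain closed convex cone. They therefore hold for all partial sums of (10). They pass to $K$ because the Lipschitz constants of the tails tend to zero. $\square$

### 3.3. Primal and dual formulations of the program

Take two equally likely scenarios with decisions $x_s=(\xi_s,z_s)\in\mathbb R^2\times\mathbb R^d$. The first-stage variable is $\xi_s$, so $\mathcal N=\{\xi_1=\xi_2\}$. The data are

$$\begin{aligned}
f_1(\xi,z)&=\max_{|y|\le11}\{-\xi^\top y-K(z,y)\},&\qquad C_1&=\{|\xi|\le1\}\times X,\\
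f_2&\equiv0,&C_2&=\{0\}.
\end{aligned} \tag{12}$$

The function $f_1$ is finite and convex. Feasibility forces $\xi_1=0$, and $f_1(0,z)=0$ for $z\in X$. Hence $F^*=0$, and the solutions are the points $((0,z),(0,0))$ with $z\in X$.

For $z\in X$, the minimax theorem gives

$$\widetilde K(z,y):=\max_{|\xi|\le1}\{-\xi^\top y-f_1(\xi,z)\}=\min_{|y'|\le11}\{K(z,y')+|y-y'|\}. \tag{13}$$

Thus $\widetilde K(z,\cdot)$ is convex and nonnegative. It equals $K(z,\cdot)$ on $\{|y|\le11\}$, because the latter is $1$-Lipschitz.

The elements of $\mathcal N^\perp$ have the form $w=((y,0),(-y,0))$, with $\|w\|=|y|$. We identify $w$ with $y$. Then

$$\Delta(w)=h(w)=\tfrac12g(y),\qquad g(y):=\max_{z\in X}\widetilde K(z,y).$$

For every $n$, some $z\in X$ gives $K_n(z,\cdot)=B_n$. For odd $n$, another gives $K_n(z,\cdot)=A_n$. So, for $|y|\le11$,

$$g(y)\ge c_na_nB_n(y/a_n)\ \text{ for all }n,\qquad g(y)\ge c_na_nA_n(y/a_n)\ \text{ for odd }n. \tag{14}$$

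By (14), Lemma 3.1(ii) and convexity, $g(y)>0$ for all $y\ne0$. By Lemma 3.3(ii), $g(y)=O(|y|^2)$ near $0$. The unique dual solution is therefore $0$, and $\Delta$ is differentiable there. This shows that (12) is a program over $X$.

## 4. Asymptotic analysis of the runs

Table 4.1 fixes the notation for a hedging step on (12).

| vector | component | notation |
|---|---|---|
| $w^k$ | first stage, scenario 1 | $y_k=(r_k,\sigma_k)$ |
| $w^{k+\frac12}$ | first stage, scenario 1 | $\tilde y_k=(\tilde r_k,\tilde\sigma_k)$ |
| $x^{k+\frac12}$ | scenario 1 | $(-\zeta_k,z_k)$ |

*Table 4.1: Components of the iterates on program (12).*

By (4), the point $-\zeta_k$ attains the maximum in (13) for $(z,y)=(z_k,\tilde y_k)$. Together with (3), this yields

$$\zeta_k\in\partial_y\widetilde K(z_k,\tilde y_k),\qquad y_{k+1}=\begin{cases}y_k-\frac{t_k}2\zeta_k&\text{at a serious step},\\ y_k&\text{at a null step}.\end{cases} \tag{15}$$

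Since $0$ minimizes $\widetilde K(z_k,\cdot)$, we also have $\zeta_k^\top\tilde y_k\ge0$.

In Subsections 4.1–4.3 we assume that $M\ge1$ and $n_0$ satisfy

$$M\tau_{n_0}\le10^{-4}, \tag{16}$$

and that all runs start in the open triangle

$$\Omega=\{(r,\sigma):\ 0<r<3a_{n_0},\ |\sigma|<2r\}.$$

### 4.1. No scale can be skipped

**Lemma 4.1.** (Short steps in an invariant cone) *Consider an $M$-run, with its null steps deleted if it is of type (C2). For all $k$,*

$$0<r_{k+1}\le r_k,\qquad|\sigma_{k+1}|\le2r_{k+1}.$$

*Moreover, whenever $n\ge n_0$ and $r_k\le3a_n$,*

$$|\tilde y_k-y_k|\le\frac{\tau_nr_k}{10},\qquad|y_{k+1}-y_k|\le\frac{\tau_nr_k}{10}. \tag{17}$$

*In particular, $y_k$, $\tilde y_k$ and $y_{k+1}$ have norm at most $3r_k$.*

*Proof.* Suppose the assertions hold for the steps before $k$. Then $0<r_k\le3a_{n_0}$ and $|y_k|\le\sqrt5\,r_k$. Fix $n\ge n_0$ with $r_k\le3a_n$. We first show that

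$$\tilde y_k+\beta\zeta_k=y_k+e\quad\text{for some }\beta\in[0,M]\text{ and }|e|\le\tau_nr_k/50. \tag{18}$$

Under (C2), take $\beta=t_k/2$. Then $e=\tilde y_k-y_{k+1}$ is the first-stage component of $P_{\mathcal N}w^{k+\frac12}$, common to both scenarios. By Lemma 3.3(ii) and (16),

$$|e|^2\le Mv^k\le\tfrac52M\tau_n^3r_k^2\le(\tau_nr_k/50)^2.$$

Under (C1), the first-stage component of $x^k$ is $-\zeta_{k-1}/2$, with $\zeta_{-1}=0$. So the identity in (18) holds with $\beta=t_k$ and $e=t_k\zeta_{k-1}/2$. For $k\ge1$, estimate (17) at step $k-1$, with index $n_0$, gives $|\tilde y_{k-1}|\le3r_k\le9a_n$. Lemma 3.3(ii) then yields $|e|\le\frac32M\tau_n^3r_k\le\tau_nr_k/50$.

Since $\zeta_k^\top\tilde y_k\ge0$, relation (18) implies $|\tilde y_k|\le|y_k+e|\le3r_k\le9a_n$. Hence $\zeta_k\in\partial_yK(z_k,\tilde y_k)$ and

$$M|\zeta_k|\le3M\tau_n^3r_k\le\tau_nr_k/50.$$

With (15) and (18), this proves (17).

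It follows that $\tilde r_k>0$ and $r_{k+1}>0$. Lemma 3.3(iii) gives $\zeta_k^r\ge0$, so $r_{k+1}\le r_k$. If $|\sigma_k|\le\frac32r_k$, then $|\sigma_{k+1}|\le2r_{k+1}$ by (17). Otherwise, (17) shows that $\tilde\sigma_k$ and $\sigma_{k+1}$ have the sign of $\sigma_k$, and that $|\tilde\sigma_k|\ge\tilde r_k$. Lemma 3.3(iii) then gives

$$|\sigma_{k+1}|-2r_{k+1}\le|\sigma_k|-2r_k\le0.\qquad\square$$

Now suppose that the run is successful, and number only its serious steps. The sequence $\{y_k\}$ is bounded and $g(y_k)\to0$, so $y_k\to0$. Then $\zeta_k\to0$ by Lemma 3.3(ii). Thus $\Gamma$ is the set of accumulation points of $\{z_k\}$, a nonempty compact subset of $X$.

For $n$ so large that $3a_n<r_0$, let $k_n$ be the first index with $r_{k_n}\le3a_n$. Estimate (17) at step $k_n-1$, with index $n_0$, gives

$$2a_n\le r_{k_n}\le3a_n. \tag{19}$$

Also $k_n\to\infty$, because every $r_k$ is positive.

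### 4.2. The rebound of the dual gap

**Proposition 4.2.** *Every successful $M$-run starting in $\Omega$ satisfies*

$$\max_\Gamma\lambda_\nu\ge\frac1\rho-5\varepsilon_\infty\qquad\text{for all unit vectors }\nu.$$

*Proof.* Suppose this fails for some $\nu$. Then we can choose $R$ with

$$\max_\Gamma\lambda_\nu+\varepsilon_\infty<\frac1R<\frac1\rho-4\varepsilon_\infty.$$

Since $\rho\ge1$ and $\lambda_\nu\ge0$ on $X$, it follows that

$$1+\varepsilon_\infty<R<\frac1{\varepsilon_\infty},\qquad\max_\Gamma\lambda_\nu<\frac{1-\varepsilon_\infty}R,\qquad\rho<(1-4\varepsilon_\infty)R. \tag{20}$$

Let $n\to\infty$ through odd indices for which $(\nu_n,R_n)\to(\nu,R)$. Then $\lambda_{\nu_n}\to\lambda_\nu$ uniformly on $X$. For large such $n$, (20) gives

$$\lambda_{\nu_n}(z_k)\le(1-\varepsilon_n)/R_n\qquad\text{for all }k\ge k_n.$$

We apply Lemma 3.2 to the points $y_k/a_n$, for $k\ge k_n$, stopped when the first coordinate is at most $\frac12$. The initial conditions follow from (19) and Lemma 4.1. The recursion and the bound on $e_k$ follow from (15) and Lemma 3.3(i), with $\alpha_k=t_kc_n/(2a_n)$. The remaining two bounds follow from (17).

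We obtain indices $j>i\ge k_n$ for which Lemma 3.3(i) and (14) give

$$g(y_i)\le c_na_n\Big(1-\frac{\varepsilon_n}2+10\tau_n\Big)\le c_na_n,\qquad g(y_j)\ge c_na_n(1-4\varepsilon_n)R_n.$$

Hence $v^j/v^i\ge(1-4\varepsilon_n)R_n$. Since $k_n\to\infty$, this implies $\rho\ge(1-4\varepsilon_\infty)R$, contradicting (20). $\square$

### 4.3. The limit set of Bundle Progressive Hedging

**Proposition 4.3.** *Every BPH run with $t_{\max}/m\le M$ starting in $\Omega$ is successful. It satisfies $x^{k+\frac12}-x^k\to0$ along serious steps, and*

$$\operatorname{dist}(q,\Gamma)\le\frac{2\varepsilon_\infty^2}m\operatorname{diam}X\qquad\text{for all }q\in X.$$

*Proof.* By Lemmas 2.2 and 4.1, the multipliers are bounded and never equal the dual solution. By (6), there are infinitely many serious steps, and we number only these.

The test (5) gives $\sum_k\delta_k\le v^0/m$. By (7) and $t_k\ge t_{\min}$, we get $x^{k+\frac12}-x^k\to0$. By (8), $v^k\to0$. So the run is successful.

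Let $n$ be large and even, and put $k=k_n$. By (19) and Lemma 3.1(ii), $B_n(y_k/a_n)\ge1$. Relations (7) and (13) give the first inequality below, while (14) and Lemma 3.3(i) give the second:

$$2\delta_k\ge g(y_k)-K(z_k,y_k)\ge c_na_n\Big(\frac{|z_k-q_n|}{\operatorname{diam}X}-10\tau_n\Big).$$

On the ball $\{|y|\le10a_n\}$, the function $g$ is $2L_n$-Lipschitz by Lemma 3.3(i) and (11). Using (5), (17) and $\tau_n\le\varepsilon_n^9$, we find

$$2m\delta_k\le g(y_k)-g(y_{k+1})\le L_n\tau_na_n\le c_na_n\varepsilon_n^2.$$

Since $10\tau_n\le\varepsilon_n^2$, the two estimates imply

$$|z_{k_n}-q_n|\le\frac{2\varepsilon_n^2}m\operatorname{diam}X.$$

It remains to let $n\to\infty$ through even indices with $q_n\to q$. $\square$

### 4.4. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* Build (12) from any sequence with $\varepsilon_\infty=0$. Then $\tau_n\to0$, so for each $M$ some $n_0$ satisfies (16). Let $\Omega_M$ be the corresponding triangle. Proposition 4.2 gives (i), and Proposition 4.3 gives (ii). $\square$

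*Proof of Theorem 2.4.* Build (12) from a constant sequence $\varepsilon_n\equiv\varepsilon$, where

$$M\varepsilon\le10^{-4},\qquad5\varepsilon\le\gamma,\qquad2M\varepsilon^2\operatorname{diam}X\le\gamma.$$

Then (16) holds with $n_0=0$, and Propositions 4.2 and 4.3 give (i) and (ii).

To verify the error bound, note that now $a_n=\theta^n$ and $c_n=\kappa a_n$ for constants $\theta\in(0,1)$ and $\kappa>0$. Given $0<|y|\le2$, take the least $n\ge1$ with $2a_n\le|y|$. Then $a_n\ge\theta|y|/2$, and (14) with Lemma 3.1(ii) yields

$$g(y)\ge c_n|y|/2\ge\kappa\theta|y|^2/4.$$

By convexity, $g(y)\ge\frac{\kappa\theta}4|y|\min\{|y|,2\}$ for all $y$. If $w\neq0$ and $x\in\partial(h+i_{\mathcal N^\perp})(w)$, the subgradient inequality gives $\Delta(w)\le\|x\|\|w\|$. Hence

$$\|x\|\ge\frac{\kappa\theta}8\min\{\|w\|,2\}.$$

So $\|w\|\le8\|x\|/(\kappa\theta)$ whenever $\|x\|<\kappa\theta/4$. $\square$

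## 5. Attaining the lower bound

We now prove Theorem 2.5. The plan is to restrict the program so that its solution set becomes $Z$, apply the method of multipliers to the restriction, and realize each iteration as a hedging step for the original program.

### 5.1. A restricted dual gap

Let $V=\operatorname{span}(X-X)\subset\mathcal N$, and define

$$C'=C\cap(Z+V^\perp),\qquad\Delta'(w)=F^*-\min_{x\in C'}\mathcal L(x,w)\quad(w\in\mathcal N^\perp).$$

The set $C'$ is compact and convex, and $C'\cap X=Z$. Since $\mathcal L(\cdot,w)=F^*$ on $X$, we have $0\le\Delta'\le\Delta$. The function

$$\mu(x)=\max\big\{1,\ \max_\nu\lambda_\nu(x)\big\}$$

is continuous and equals $1$ on $X$.

**Lemma 5.1.** (Comparison of gaps) *If $w\in\mathcal N^\perp$ and $\hat x$ minimizes $\mathcal L(\cdot,w)$ over $C$, then*

$$\Delta(w)\le R\,\mu(\hat x)\,\Delta'(w).$$

*In particular, the zero set of $\Delta'$ is $\mathcal S$.*

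*Proof.* Put $\theta=1/(R\mu(\hat x))\in(0,1]$. For every unit vector $\nu\in V$, we have $\theta\lambda_\nu(\hat x)\le1/R\le\max_Z\lambda_\nu$. Equivalently,

$$\theta\langle\nu,\hat x\rangle\le\max_Z\langle\nu,\cdot\rangle-(1-\theta)\min_X\langle\nu,\cdot\rangle.$$

By separation, $\theta\hat x$ belongs to the closed convex set $Z-(1-\theta)X+V^\perp$. So there is $x'\in X$ with $\theta\hat x+(1-\theta)x'\in C'$. By convexity,

$$\mathcal L\big(\theta\hat x+(1-\theta)x',w\big)\le\theta\mathcal L(\hat x,w)+(1-\theta)F^*=F^*-\theta\Delta(w).$$

Hence $\Delta'(w)\ge\theta\Delta(w)$. $\square$

### 5.2. Proof of Theorem 2.5

Starting from $w^0$, define

$$x^{k+\frac12}\in\arg\min_{x\in C'}\Big\{\mathcal L(x,w^k)+\frac t2\|P_{\mathcal N^\perp}x\|^2\Big\},\qquad w^{k+1}=w^k+tP_{\mathcal N^\perp}x^{k+\frac12}.$$

By the optimality conditions, $x^{k+\frac12}$ minimizes $\mathcal L(\cdot,w^{k+1})$ over $C'$. Hence $(w^k-w^{k+1})/t\in\partial\Delta'(w^{k+1})$, so $w^{k+1}$ minimizes $\Delta'+\frac1{2t}\|\cdot-w^k\|^2$.

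With a constant stepsize, the proximal point method for a finite convex function having minimizers has nonincreasing values and converges to a minimizer [12]. Thus $\Delta'(w^k)$ decreases to $0$, and $w^k\to\bar w\in\mathcal S$. In particular, $v^k\to0$.

Moreover, $P_{\mathcal N^\perp}x^{k+\frac12}\to0$ and $\mathcal L(x^{k+\frac12},w^{k+1})\to F^*$. All accumulation points of $\{x^{k+\frac12}\}$ therefore lie in $C'\cap X=Z$.

**Realization as a run.** For every $b\in V$, definition (2) gives

$$\max_Z\langle b,\cdot\rangle-\min_X\langle b,\cdot\rangle\ge\frac\omega R\|b\|. \tag{21}$$

So $Z-X$ contains a ball of $V$ around the origin, and $0$ is interior to $(Z+V^\perp)-C$. The relative interiors of $Z+V^\perp$ and $C$ therefore meet. The subdifferential sum rule [11, Theorem 23.8] provides a normal vector $b^k$ to $Z+V^\perp$ at $x^{k+\frac12}$ such that

$$x^{k+\frac12}\in\arg\min_{x\in C}\mathcal L(x,w^{k+1}+b^k). \tag{22}$$

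Normality means that $b^k\in V$ and $\langle b^k,x^{k+\frac12}\rangle=\max_Z\langle b^k,\cdot\rangle$.

Choose the center $x^k=P_{\mathcal N}x^{k+\frac12}-b^k/t\in\mathcal N$. Then

$$w^k+t(x^{k+\frac12}-x^k)=w^{k+1}+b^k.$$

Thus (22) is exactly (4). The iteration is a serious hedging step for (1), with $P_{\mathcal N}w^{k+\frac12}=b^k$.

In (22), compare $x^{k+\frac12}$ with a minimizer of $\langle b^k,\cdot\rangle$ over $X$. Together with (21), this gives

$$\frac\omega R\|b^k\|\le F^*-\mathcal L(x^{k+\frac12},w^{k+1})=\Delta'(w^{k+1})\le\min\{v^k,v^0\}.$$

Hence $\|b^k\|^2\le(R^2v^0/\omega^2)\,v^k$, which is (C2).

**The rebound.** Let $\hat x^j$ minimize $\mathcal L(\cdot,w^j)$ over $C$. For $j\ge i$, Lemma 5.1 gives

$$v^j\le R\mu(\hat x^j)\Delta'(w^j)\le R\mu(\hat x^j)\Delta'(w^i)\le R\mu(\hat x^j)\,v^i. \tag{23}$$

So $\rho\le R\max_C\mu<\infty$, which completes the proof of (i).

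Every accumulation point $\hat x$ of $\{\hat x^j\}$ minimizes $\mathcal L(\cdot,\bar w)$ over $C$. Hence $-P_{\mathcal N^\perp}\hat x\in\partial\Delta(\bar w)$. If $\Delta$ is differentiable at $\bar w$, this subdifferential is $\{0\}$. Then $\hat x\in\mathcal N$ and $F(\hat x)=F^*$, so $\hat x\in X$. Therefore $\mu(\hat x^j)\to1$, and (23) proves (ii).

Under the hypothesis of (iii), the minimizing property of $w^{k+1}$ gives, for large $k$,

$$\Delta'(w^{k+1})\le\frac{\operatorname{dist}(w^k,\mathcal S)^2}{2t}\le\frac{v^k}{2\kappa t}.$$

By Lemma 5.1, $v^{k+1}\le v^k$ for large $k$, provided $t\ge R\max_C\mu/(2\kappa)$. This proves (iii). $\square$

## 6. Final remarks

The subsequential conclusion of [1, Theorem 5.2(iii)] cannot be upgraded to convergence. On the program of Theorem 2.4 the hypotheses of that theorem hold and the serious multipliers converge linearly, while the decisions keep returning near every solution. The original PH algorithm converges on the same program.

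Within the class of Definition 2.1, the obstruction is dual monotonicity itself. Changing the descent parameter, the treatment of null steps or the centers does not remove it. The result concerns the multipliers on which a method iterates. It does not prevent one from running PH and separately recording the best dual bound found.

Three limitations should be kept in mind.

- The objective in (12) is built from infinitely many scales, and we make no claim about linear or semialgebraic programs.
- The centers of Section 5 use knowledge of the solution set. They show that the lower bound is exact, but do not give an implementable algorithm.
- When the dual function is not differentiable at its minimizers, Theorem 2.5 gives a finite rebound, but we have not determined the best constant.

## A. Proof of Lemma 3.2

Let $\tau\le\varepsilon^9$, to be reduced at the end. Put

$$r_*=1-\varepsilon+3\varepsilon^2,\qquad\varphi(y)=\frac\sigma\eta+\frac{r-1}\varepsilon,\qquad\beta=\tau|\nabla\varphi|.$$

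On $\{r>0\}$, the wall term in (9) is $2[\varphi]_+$.

Let $i$ be the first index with $r_i\le1$, and $j$ the first with $r_j\le r_*+\tau$. Steps have length at most $\tau$, and $r_*+\tau<1-\tau$. Therefore

$$i<j,\qquad|r_i-1|\le\tau,\qquad|r_j-r_*|\le\tau, \tag{24}$$

and $\tilde r_k>r_*$ for all $k<j$.

**Attraction to the wall.** Fix $k<j$ with $|\varphi(y_k)|>\beta$. Then $\varphi(\tilde y_k)$ and $\varphi(y_{k+1})$ have the same sign $\chi\in\{-1,1\}$ as $\varphi(y_k)$.

If $\chi=-1$, then

$$\frac{\tilde\sigma_k}\eta<\frac{1-\tilde r_k}\varepsilon<1-3\varepsilon<\tilde r_k-\varepsilon.$$

So near $\tilde y_k$ the wall term vanishes and the first term of $B$ is positive. Consequently,

$$\eta\zeta_k^\sigma\le\lambda_k(R-1)-(1-\lambda_k)=\lambda_kR-1\le-\varepsilon.$$

If $\chi=1$, the wall term contributes $2$ to $\eta\zeta_k^\sigma$, and the other terms contribute at least $-1$. Hence $\eta\zeta_k^\sigma\ge1$.

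In both cases $0\le\zeta_k^r\le1+2/\varepsilon$. The direction $\psi=\zeta_k+e_k$ thus satisfies $\chi\eta\psi^\sigma\ge\varepsilon/2$ and $|\psi^r|\le3/\varepsilon$. Since $\eta=\varepsilon^5$,

$$\chi\,\nabla\varphi^\top\psi\ge\frac{\varepsilon^{-9}}2-3\varepsilon^{-2}\ge\frac{\varepsilon^{-9}}4\ge\frac{\varepsilon^{-8}}{12}|\psi^r|.$$

Multiplying by $\alpha_k$ gives

$$|\varphi(y_{k+1})|\le|\varphi(y_k)|-\frac{\varepsilon^{-8}}{12}|r_{k+1}-r_k|.$$

If instead $|\varphi(y_k)|\le\beta$, then $|\varphi(y_{k+1})|\le2\beta$. By induction, for all $k\le j$,

$$|\varphi(y_k)|\le\max\Big\{2\beta,\ |\varphi(y_0)|-\frac{\varepsilon^{-8}}{12}\sum_{l<k}|r_{l+1}-r_l|\Big\}.$$

For $k\in\{i,j\}$ the sum is at least $1$. Also,

$$|\varphi(y_0)|\le6\varepsilon^{-5}+2\varepsilon^{-1}\le7\varepsilon^{-5}<\varepsilon^{-8}/12.$$

We conclude that

$$|\varphi(y_i)|\le2\beta,\qquad|\varphi(y_j)|\le2\beta. \tag{25}$$

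**Values on the wall.** The points of the line $\{\varphi=0\}$ with first coordinates $1$ and $r_*$ are

$$y^-=(1,0),\qquad y^+=\big(r_*,\ \eta(1-3\varepsilon)\big).$$

By (24) and (25), both $|y_i-y^-|$ and $|y_j-y^+|$ are at most $\tau$ times a constant depending only on $\varepsilon$. At these two points,

$$A(y^-)=B(y^-)=1-\varepsilon,\qquad A(y^+)=r_*-\varepsilon+(R-1)(1-3\varepsilon)\ge(1-3\varepsilon)R.$$

The functions $A$ and $B$ are $\varepsilon^{-7}$-Lipschitz for every admissible $R$. We can therefore choose $\tau$, depending only on $\varepsilon$, so that their values at $y_i$ and $y_j$ differ by at most $\varepsilon/2$ from those at $y^-$ and $y^+$, respectively. This gives both conclusions. $\square$
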